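# Worst-case complexity of the nonmonotone MBFGS method with and without a quadratic term in the line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Zhang proved global convergence of the MBFGS method with shift $C\|g_k\|^r$ under a nonmonotone line search that contains an extra term $\delta_2\|s_k\|^2$. We study how many iterations this method needs to reach $\|g_k\|\le\varepsilon$ on nonconvex functions with a globally Lipschitz gradient, for fixed dimension $n$ and memory $M$. If $\delta_2>0$ and $n\ge2$, the worst case is $\Theta(\varepsilon^{-2-2r})$ for every $M$. If $\delta_2=0$, the exponent stays below $2+3r$ and tends to this value, with a gap of $2^{-\Theta(\min\{n,M\})}$ as $\min\{n,M\}\to\infty$. The lower bounds hold when the allowed Lipschitz constant exceeds a threshold independent of $\varepsilon$.

*MSC:* 90C30; 65K05; 90C60

*Keywords:* Nonmonotone line search; MBFGS method; Worst-case complexity; Lower bound

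## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient $g$ and need not be convex.

The line search of Grippo, Lampariello and Lucidi [8] compares a trial value with the largest of the last $M+1$ function values, which we denote by $F_k$. Zhou and Zhang [16] added a quadratic term to this test. They accept a step $s_k$ if

$$f(x_k+s_k)\le F_k+\delta_1g_k^Ts_k-\delta_2\|s_k\|^2. \tag{1.2}$$

The rule of [8] is the case $\delta_2=0$.

Examples of Dai [4] and Mascarenhas [11] show that the BFGS method can fail without convexity. The MBFGS method of Li and Fukushima [10] avoids this by shifting the gradient difference by at least $C\|g_k\|^rs_k$. Zhou and Zhang proved $\liminf\|g_k\|=0$ for this method with (1.2) and $\delta_2>0$, using the quadratic term to obtain $s_k\to0$. Xiao, Sun and Wang [15] gave a related convergence theorem. These results do not bound the number of iterations.

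Such bounds are known in neighboring settings. Steepest descent needs $O(\varepsilon^{-2})$ iterations to reach $\|g_k\|\le\varepsilon$, and this exponent is sharp [2]. The same order holds for nonmonotone searches along gradient-related directions [3,7], but MBFGS directions need not be gradient-related. For the BFGS method, there are global bounds on strongly convex functions [9,13] and a sharp dimension-free bound on convex functions [5].

This paper determines how far the theorem of [16] can be made quantitative, and what the quadratic term contributes. Let $N(\varepsilon)$ be the worst-case number of iterations under Assumption A of Section 3. We prove that

$$N(\varepsilon)=\Theta(\varepsilon^{-2-2r})\qquad\text{if }\delta_2>0,\ n\ge2,\ M\ge0. \tag{1.3}$$

For $\delta_2=0$ we prove that

$$N(\varepsilon)=O\big(\varepsilon^{-2-(3-2^{-\nu})r}\big),\qquad \nu=\min\{M+1,\lceil(22+8/r)n\rceil\}, \tag{1.4}$$

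and that, for each integer $m\ge2$,

$$N(\varepsilon)=\Omega\big(\varepsilon^{-2-(3-2^{2-m})r}\big)\qquad\text{if }n\ge2m+3,\ M\ge14m+3. \tag{1.5}$$

The lower bounds require a sufficiently large Lipschitz constant, depending on $n$, $M$ and the parameters of the method. The examples depend on $\varepsilon$.

Thus the smallest exponent valid for every dimension and memory is $2+2r$ with the quadratic term and $2+3r$ without it. For the value $r=2$ used in [16], these exponents are $6$ and $8$.

Section 2 states the algorithm and Section 3 proves the upper bounds. Section 4 provides tools for constructing runs of the method. The two lower bounds are proved in Sections 5 and 6.

## 2. Algorithm

We recall the method of [16], allowing $\delta_2=0$. Write $f_k=f(x_k)$ and $F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}$.

**Algorithm 2.1** (*Nonmonotone MBFGS method*).

Step 1: Choose $x_0\in R^n$, $\delta_1,\rho\in(0,1)$, $\delta_2\ge0$, $C,r>0$ and an integer $M\ge0$. Put $B_0=I$ and $k=0$.

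Step 2: Put $H_k=B_k^{-1}$ and $d_k=-H_kg_k$.

Step 3: Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ for which $s_k=\alpha_kd_k$ satisfies (1.2). Put $x_{k+1}=x_k+s_k$.

Step 4: With $y_k=g_{k+1}-g_k$, put

$$t_k=C\|g_k\|^r,\qquad \hat t_k=t_k+\max\Big\{0,-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\},\qquad z_k=y_k+\hat t_ks_k,$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k}.$$

Step 5: Increase $k$ by one and return to Step 2.

**Remark.** We write $H[w]=w^THw$ and

$$\sigma_k=\|s_k\|,\quad v_k=\frac{d_k}{\|d_k\|},\quad c_k=-g_k^Tv_k,\quad D_k=c_k\sigma_k,\quad h_k=H_k[g_k]=c_k\|d_k\|,\quad \mu_k=\frac{z_k^Ts_k}{\sigma_k^2}.$$

We call $\sigma_k$, $v_k$ and $c_k$ the *length*, *direction* and *slope* of the step. It is a *unit step* if $\alpha_k=1$ and is *backtracked* otherwise. As long as $g_k\ne0$, we have $\mu_k\ge t_k>0$, so the matrices are positive definite and the line search terminates. The sequence $F_k$ is nonincreasing.

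When discussing one step, we drop the index $k$ and write $+$ for $k+1$. The update and its inverse then read

$$B_+=B-\frac{gg^T}{h}+\frac{zz^T}{\mu\sigma^2}, \tag{2.1}$$

$$H_+[w]=H\Big[w-\frac{v^Tw}{v^Tz}z\Big]+\frac{(v^Tw)^2}{\mu}. \tag{2.2}$$

The argument of $H$ in (2.2) is orthogonal to $v$.

**Proposition 2.1.** *Replace $f(x)$ by $\varepsilon^{-2}f(\varepsilon x)$, $x_0$ by $x_0/\varepsilon$, and $C$ by $\tau=C\varepsilon^r$. Then $x_k$ and $g_k$ are divided by $\varepsilon$, while $B_k$, $\alpha_k$ and the Lipschitz constant of the gradient are unchanged.*

**Proof.** By induction, $d_k,s_k,y_k,z_k$ are divided by $\varepsilon$, both sides of (1.2) are divided by $\varepsilon^2$, and $t_k,\hat t_k$ are unchanged. □

All proofs use this scaling, so that the tolerance is $1$ and $t_k=\tau\|g_k\|^r$. Asymptotic notation refers to $\varepsilon\to0$ and is uniform in the iteration index. We write $X\lesssim Y$ for $X=O(Y)$, $X\asymp Y$ for $X\lesssim Y\lesssim X$, $X\ll Y$ for $X=o(Y)$, and $X\sim Y$ for $X/Y\to1$.

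## 3. Upper bounds

Fix $L,\Delta>0$.

**Assumption A.** (1) The set $\{x: f(x)\le f(x_0)\}$ is bounded, and $f(x_0)-\min f\le\Delta$.

(2) The gradient of $f$ is $L$-Lipschitz on $R^n$.

Define $N(\varepsilon)$ as the supremum, over all such $f$ and $x_0$, of the first $k$ with $\|g_k\|\le\varepsilon$. Constants in this section may depend on $n,M,L,\Delta$ and the other parameters.

After scaling, $\Delta$ becomes $\Delta\varepsilon^{-2}$. Suppose that $K\ge1/\tau$ and $\|g_k\|>1$ for all $k\le K+M$. It suffices to bound $K$. Since $f_k\le f_0$, we have $\|g_k\|^2\le2L\Delta\varepsilon^{-2}$. Hence

$$\tau\le\hat t_k\lesssim1,\qquad \tau\le\mu_k\lesssim1,\qquad \|z_k\|\lesssim\sigma_k. \tag{3.1}$$

Put $T_k=\|g_k\|^2/h_k$, $q_k=B_k[v_k]$ and $\theta_k=c_k/\|g_k\|$. Then $\theta_k^2=q_k/T_k$ and $\theta_k\le\min\{1,c_k\}$. The first lemma is the trace and determinant argument of Byrd and Nocedal [1].

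**Lemma 3.1.** *We have*

$$\max_{k\le K}\operatorname{tr}B_k+\sum_{k<K}T_k\lesssim K/\tau,\qquad \Big(\prod_{k<K}\theta_k\Big)^{1/K}\gtrsim\tau.$$

**Proof.** Taking traces in (2.1) and using (3.1) gives the first estimate. In particular, $\det B_K=O(K^{2n})$. Since $\det B_{k+1}=(\mu_k/q_k)\det B_k$, the geometric mean of the $q_k$ is $\gtrsim\tau$. The geometric mean of the $T_k$ is $\lesssim1/\tau$, and the second estimate follows. □

**Lemma 3.2.** *For each $k\le K+M$, either $D_k\ge1/T_k$ or $D_k\gtrsim c_k^2+c_k\sqrt{F_k-f_k}$.*

**Proof.** A unit step has $D_k=h_k\ge1/T_k$. Otherwise $s_k/\rho$ was rejected, so

$$f_k-\frac{D_k}{\rho}+\frac{L\sigma_k^2}{2\rho^2}>F_k-\frac{\delta_1D_k}{\rho}-\frac{\delta_2\sigma_k^2}{\rho^2}.$$

Thus $\sigma_k^2\gtrsim c_k\sigma_k+F_k-f_k$, which gives $\sigma_k\gtrsim c_k+\sqrt{F_k-f_k}$. □

The next proof controls a whole memory window at a cost exponential in $M$. Related estimates appear in [12].

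**Theorem 3.3.** *If $\delta_2>0$ or $M=0$, then $N(\varepsilon)=O(\varepsilon^{-2-2r})$.*

**Proof.** We first show that $\sum_{k<K}D_k\lesssim\varepsilon^{-2}$. This is immediate for $M=0$. If $\delta_2>0$, put $\beta=2\delta_2/(L+2\delta_2)$. Combine

$$f_{i+1}\le F_i-\delta_2\sigma_i^2,\qquad f_{i+1}\le f_i+L\sigma_i^2/2$$

with weights $1-\beta$ and $\beta$. This gives $F_k-f_{i+1}\ge\beta(F_k-f_i)$ for $i\ge k$. As $F_k-f_{k+1}\ge\delta_1D_k$, we obtain $F_k-F_{k+M+1}\ge\beta^M\delta_1D_k$. The claim follows from

$$\sum_{k<K}(F_k-F_{k+M+1})\le(M+1)\Delta\varepsilon^{-2}. \tag{3.2}$$

By Lemma 3.2, $D_k\gtrsim\min\{1/T_k,\theta_k^2\}$. Let $\mathcal I=\{k<K:1/T_k\le\theta_k^2\}$. If $|\mathcal I|\ge K\sqrt\tau$, then

$$\sum_{k\in\mathcal I}1/T_k\ge|\mathcal I|^2\Big/\sum_{k<K}T_k\gtrsim K\tau^2.$$

Otherwise Lemma 3.1 and $\theta_k\le1$ show that the geometric mean of $\theta_k^2$ over $k\notin\mathcal I$ is $\gtrsim\tau^{2/(1-\sqrt\tau)}\asymp\tau^2$. In both cases $\sum_{k<K}D_k\gtrsim K\tau^2$. Hence $K\lesssim\varepsilon^{-2}\tau^{-2}$. □

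When $\delta_2=0$, a few steps with very small slope can undo the progress of a whole window. Lemma 3.1 alone allows slopes as small as $\tau^{M+1}$ in every window. The following lemma replaces this power by $3/2$ in a positive fraction of the windows.

**Lemma 3.4.** *We have*

$$\sum_{k=1}^{K-1}\max\Big\{0,\frac1{c_k}-\frac1{c_{k-1}}\Big\}\lesssim K\tau^{-3/2},\qquad \max_{k\le K}\|H_k\|\lesssim K\tau^{-4}.$$

**Proof.** The matrix $G=H-dd^T/h$ is positive semidefinite, satisfies $Gg=0$, and agrees with $H$ as a quadratic form on $v^\perp$. Put $E=D+\hat t\sigma^2$ and $P=I-\hat tss^T/E$, so that $\|P\|\le1$.

Given $w\in R^n$, let $\lambda=s^Tw/E$ and $w'=w+\lambda(g-\hat ts)$. Then $w'\perp s$ and $w+\lambda g_+=w'+\lambda z$. By (2.2),

$$H_+[w+\lambda g_+]=H[w']+\lambda^2\mu\sigma^2=G[Pw]+\lambda^2\mu\sigma^2.$$

By the definition of $G_+$, the left side equals $G_+[w]+h_+(d_+^Tw/h_+-\lambda)^2$. Summing over an orthonormal basis gives

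$$\operatorname{tr}G_++h_+\Big\|\frac{d_+}{h_+}-\frac sE\Big\|^2=\operatorname{tr}(PGP)+\frac{\mu\sigma^4}{E^2}\le\operatorname{tr}G+O(\tau^{-2}). \tag{3.3}$$

Here $\|d_+\|/h_+=1/c_+$ and $\sigma/E\le1/c$. Sum (3.3) over the iterations and apply the Cauchy–Schwarz inequality with $\sum1/h_k\le\sum T_k\lesssim K/\tau$. This proves the first estimate.

We also obtain $\operatorname{tr}G_k\lesssim K\tau^{-2}$. By (2.2) and (3.1), $\|H_+\|\lesssim\tau^{-2}\|G\|+\tau^{-1}$, which proves the second estimate. □

**Theorem 3.5.** *Let $\delta_2=0$ and let $\nu$ be as in (1.4). Then $N(\varepsilon)=O(\varepsilon^{-2-(3-2^{-\nu})r})$.*

**Proof.** By Lemma 3.1, at most $(4/5+o(1))K$ indices $k<K$ have $\theta_k<\tau^{5/4}$. By Lemmas 3.1 and 3.4, only $O(K/A)$ indices $i<K$ have $T_i>A/\tau$ or $1/c_i-1/c_{i-1}>A\tau^{-3/2}$. Taking $A$ to be a large constant, we find at least $K/10$ indices $k<K-M$ for which

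$$c_k\ge\tau^{5/4},\qquad T_i\lesssim1/\tau,\quad c_i\gtrsim\tau^{3/2}\quad(k\le i\le k+M).$$

Fix such a $k$ and put $\phi_i=F_k-f_{i+1}$ for $k\le i\le k+M$. Then $\phi_i\ge F_k-F_i+\delta_1D_i$. For $i>k$, we also have $\phi_{i-1}=(F_k-F_i)+(F_i-f_i)$, and one of these two terms is at least $\phi_{i-1}/2$. Lemma 3.2 therefore yields

$$\phi_i\gtrsim\min\{\phi_{i-1},\ \tau,\ \tau^{3/2}\sqrt{\phi_{i-1}}\}.$$

If an index $l$ of the window has $c_l\gtrsim\tau^{5/4}$, then $\phi_l\gtrsim\tau^{5/2}$ by the same lemma. Induction gives

$$\phi_i\gtrsim\tau^{3-2^{-(i-l+1)}}\qquad(l\le i\le k+M). \tag{3.4}$$

Take $l=k$. Since $F_k-F_{k+M+1}=\min_i\phi_i$, (3.2) proves the theorem with $M+1$ in place of $\nu$. In particular, $K\lesssim\tau^{-3-2/r}$.

Now let $\nu=\lceil(22+8/r)n\rceil\le M$. For any $\nu$ consecutive indices of the window, Lemmas 3.1 and 3.4 give

$$\prod_{l=i}^{i+\nu-1}q_l\ge\tau^\nu\frac{\det B_i}{\det B_{i+\nu}}\gtrsim\tau^\nu\Big(\frac{\tau^5}{K^2}\Big)^n\gtrsim\tau^{3\nu/2}.$$

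One of these indices has $q_l\gtrsim\tau^{3/2}$, and hence $c_l^2\ge q_l/T_l\gtrsim\tau^{5/2}$. So (3.4) applies to every $i$ in the window with some $l$ satisfying $i-l+1\le\nu$. Using (3.2) again completes the proof. □

## 4. Construction of runs

As in [2,4,11], we prescribe the iterates first and find the function afterwards. In a *formal run* we start from $B_0=I$ and apply the formulas of Algorithm 2.1, but choose $f_k$, $g_k$ and $\alpha_k\in\{1,\rho,\dots\}$ ourselves. The points $x_k+\rho^id_k$ with $\alpha_k<\rho^i\le1$ are its *trial points*.

A formal run is an actual run on $f$ if $f$ interpolates the data, (1.2) holds for each step, and (1.2) fails at each trial point. All our runs will satisfy

$$2-o(1)\le\|g_k\|\lesssim1,\qquad \|y_k\|\lesssim\sigma_k, \tag{4.1}$$

so that $t_k\asymp\tau$. Constants in the constructions depend only on $n$, $M$ and the parameters of the method.

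**Lemma 4.1.** *Suppose a finite formal run with set of iterates $X$ satisfies (4.1) and*

$$|f_{k+1}-f_k+D_k|\lesssim\sigma_k^2,\qquad \|x_j-x_i\|\gtrsim\sum_{k=i}^{j-1}\sigma_k\quad(i<j). \tag{4.2}$$

*Suppose also that $F_k-f_k+D_k\lesssim\sigma_k^2$ for each backtracked step. For every constant $\chi>0$ there is a coercive interpolant $f$, whose gradient has Lipschitz constant $O(1)$, with the following properties.*

(a) *If $x_j$ is an iterate nearest to $x$, then $f(x)\ge f_j+g_j^T(x-x_j)+\|x-x_j\|^2$. In particular, $\min f\ge\min_kf_k-O(1)$.*

(b) *Every trial point $x=x_k+\ell v_k$ with $\operatorname{dist}(x,X)\ge\chi\ell$ is rejected.*

**Proof.** Summing along the run gives, for some constant $\Lambda$ and all $i,j$,

$$\|g_j-g_i\|\le\Lambda\|x_j-x_i\|,\qquad |f_j-f_i-g_i^T(x_j-x_i)|\le\Lambda\|x_j-x_i\|^2.$$

By the Whitney–Glaeser extension theorem [6], such data have an interpolant on $R^n$ whose gradient is $L_1$-Lipschitz, where $L_1$ depends only on $n$ and $\Lambda$.

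By [14, Ch. VI, Theorem 2], there is a function $\psi\asymp\operatorname{dist}(\cdot,X)$, smooth off $X$, with $\|\nabla\psi\|\lesssim1$ and $\|\nabla^2\psi\|\lesssim1/\psi$. The constants are independent of $X$. Thus $\psi^2$ has a Lipschitz gradient and vanishes on $X$ together with its gradient. Adding a multiple of $\psi^2$ to the interpolant, we can achieve

$$f(x)\ge f_k+g_k^T(x-x_k)-L_1\|x-x_k\|^2+A\operatorname{dist}(x,X)^2$$

for all $x$ and $k$, with any prescribed constant $A$. Taking $A\ge L_1+1$ proves (a) and coercivity. At a trial point as in (b), we get $f(x)\ge F_k-O(\ell^2)+A\chi^2\ell^2$, which exceeds $F_k$ when $A$ is large. □

Next we describe the steps. A *state* is a pair $(H,g)$ together with an $H$-invariant subspace $U$ containing $g$. Before a step we may enlarge $U$ by eigenvectors of $H$. We always choose $g_+\in U$, so $U$ stays invariant and $H$ is unchanged on $U^\perp$. The state is

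- *frozen in $U$* if $H[w]\lesssim\tau\|w\|^2$ for all $w\in U$;
- *aligned in $U$* if $H[w]\lesssim\tau\|w\|^2$ for all $w\in U\cap v^\perp$.

We may prescribe $z$ instead of $g_+$. If $\mu\ge t$, the choice $y=z-ts$ produces $z$ with $\hat t=t$; this is our default. If $\mu=t$, any value $\hat t\ge t$ can be obtained by taking $y=z-\hat ts$.

**Lemma 4.2.** *Assume (4.1).*

(a) *If $H=uu^T+R$ on $U$, where $R\succeq0$, $\|R\|\lesssim\tau$ and $(u^Tg)^2\gtrsim\tau$, then the state is aligned.*

(b) *Let the state be aligned, let $\|z\|\lesssim v^Tz$, and put $\xi=-g_+^Tv$. If $\xi^2/\mu\gtrsim\tau$, then the new state is aligned and*

$$d_+=(\xi/\mu)v+O(\tau),\qquad 0\le h_+-\xi^2/\mu\lesssim\tau.$$

(c) *Let the state be aligned and take $g_+=g+cv$. Then $\mu=t+c/\sigma$, $H_+v=v/\mu$, and the new state is frozen in $U\cap v^\perp$. We call this a closing step.*

(d) *Let $U=\operatorname{span}(v,e)\oplus W$ be an orthogonal decomposition, where $e\perp v$ is a unit vector. Suppose $e^THw=0$ and $H[w]\lesssim\tau\|w\|^2$ for $w\in W$. Take $z=\sigma(\mu v+ae)$ and put*

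$$\Gamma=H[e],\qquad \gamma=g^Te,\qquad \bar c=c+\hat t\sigma,\qquad \omega=\gamma+a\bar c/\mu.$$

*Then $W$ is $H_+$-invariant and $H_+[w]=H[w]$ on $W$. On $\operatorname{span}(v,e)$, the matrix $H_+$ equals*

$$Q=\Gamma\Big(e-\frac a\mu v\Big)\Big(e-\frac a\mu v\Big)^T+\frac{vv^T}{\mu},\qquad \det Q=\frac\Gamma\mu. \tag{4.3}$$

*Moreover,*

$$d_+=\frac{\Gamma\omega a+\bar c-\mu\sigma}{\mu}\,v-\Gamma\omega e+O(\tau),\qquad h_+=\Gamma\omega^2+\frac{(\bar c-\mu\sigma)^2}{\mu}+O(\tau). \tag{4.4}$$

*The first remainder lies in $W$ and the second is nonnegative. Both vanish if $W=\{0\}$.*

**Proof.** If $w\in U$ is orthogonal to $Hg$, then $|u^Tw|\,|u^Tg|=|w^TRg|\lesssim\tau\|w\|$. This proves (a).

In (b), formula (2.2) gives $H_+=vv^T/\mu+R$ on $U$, with $R\succeq0$ and $\|R\|\lesssim\tau$. Apply this matrix to $g_+$ and use (a).

Part (c) and formula (4.3) follow directly from (2.2). In (d), the components of $g_+$ along $v$ and $e$ are $\mu\sigma-\bar c$ and $\gamma+a\sigma$. Hence $(e-av/\mu)^Tg_+=\omega$, and (4.4) follows. □

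We will also use an identity for a positive definite $2\times2$ matrix $Q$. If $w\ne0$ and $\bar e$ is a unit vector orthogonal to $Qw$, the formula for $Q^{-1}$ gives

$$Q[\bar e]=\det Q\cdot Q[w]/\|Qw\|^2. \tag{4.5}$$

**Lemma 4.3.** *Let the state be aligned in $U$, and let $e\perp U$ be a unit vector with $He=e$. Take $z=\sigma(tv+ae)$, where $1\le a\le1/\rho$, $\sigma\lesssim1$, $\hat t\lesssim1$ and $\bar c\gg\tau^{3/2}$. We call this a freezing step. The new state is aligned in $U\oplus\operatorname{span}(e)$, and*

$$v_+=v+O(\tau),\qquad c_+\sim\bar c,\qquad \|d_+\|\sim a^2\bar c/t^2\gg1.$$

*Furthermore, $a$ can be chosen so that a closing step with $\mu=1$ and length $\sim\bar c$ can follow.*

**Proof.** Apply Lemma 4.2(d) with $\Gamma=1$, $\gamma=0$ and $\mu=t$. It gives $h_+\sim a^2\bar c^2/t^2\gg\tau$ and the displayed estimates. The matrix $Q$ has trace $\asymp\tau^{-2}$ and determinant $\asymp\tau^{-1}$, so its smaller eigenvalue is $\asymp\tau$. Since $h_+\gg\tau$, Lemma 4.2(a) applies.

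The closing step has $\mu=1$ exactly when its stepsize is $c_+/((1-t_+)\|d_+\|)$. This quantity is continuous in $a$ and is $\sim t^2/a^2$. It therefore equals a power of $\rho$ for some $a\in[1,1/\rho]$. The length of the closing step is then $c_+/(1-t_+)\sim\bar c$. □

We take $a=1$ in a freezing step unless a closing step follows it.

## 5. Lower bound without the quadratic term

We construct a cycle that starts and ends with $B=I$ and lowers $F_k$ only slightly. The cycle first builds an eigenvalue of $H$ of size nearly $\tau^{-2}$ and converts it into a slope of size nearly $\tau^{3/2}$. Several steps with this slope then bring $f_k$ almost back to $F_k$.

A cycle has a bounded number of steps, so (2.1) gives $\|B\|\lesssim1/\tau$ throughout. We use this bound in the next two lemmas. It implies that a frozen state has $h\asymp\|d\|\asymp\tau$ and $c\asymp1$.

**Lemma 5.1.** *Let $\tau\ll\lambda\ll1$. Suppose the state is frozen in $U$, with $\dim U\ge2$ and direction $b$. Let $e\perp U$ be a unit eigenvector of $H$ with eigenvalue $\Gamma\asymp\lambda^3/\tau^2$. There are six steps satisfying (4.1), all with direction $b+o(1)$, whose lengths and slopes have the following orders.*

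| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\sigma$ | $\tau$ | $1$ | $\tau^{1/2}$ | $\tau^{-1/2}$ | $1$ | $1$ |
| $c$ | $1$ | $1$ | $\tau^{1/2}$ | $\tau^{1/2}$ | $\tau$ | $\tau$ |

*Only the last step is backtracked. At the end $\|g\|\sim2$, and we may choose either of the following outcomes.*

(A) *The state is frozen in a subspace $U'$ of dimension $\dim U-1$ at angle $o(1)$ from $U\cap b^\perp$. Its orthogonal complement in $U\oplus\operatorname{span}(e)$ is spanned by two eigenvectors, with eigenvalues $\asymp\lambda/\tau^2$ and $\asymp\tau$.*

(B) *The state is aligned in $U\oplus\operatorname{span}(e)$, with $v=b+o(1)$, $c\asymp\tau^{3/2}\lambda^{-1/2}$ and $\|d\|\gg1$.*

**Proof.** In the first four steps, we make the following choices.

1. Take $z=s$. Then $\mu=1$ and $\xi\asymp1$.
2. Take $g_+=w-\sqrt\tau\,v$, where $w\in U\cap v^\perp$ and $\|w\|=2$. Then $v^Tz\asymp1$, $\mu\asymp1$ and $\xi=\sqrt\tau$.
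3. Take $y=0$. Then $\mu=t$ and $\xi\asymp\sqrt\tau$.
4. Take $y=(c-\tau)v$. Then $\mu\asymp\tau$ and $\xi=\tau$.

Each time, Lemma 4.2(b) applies and gives the next column of the table. After these steps the state is aligned and $\|g\|\sim2$.

In step 5, apply Lemma 4.2(d) with $W=U\cap v^\perp$, $\gamma=0$, $a=1$ and $\mu=\lambda$. Then $\bar c\asymp\tau$ and $\omega\asymp\tau/\lambda$, so

$$\|d_+\|\asymp\lambda/\tau,\qquad v_+=v+o(1),\qquad h_+\asymp\lambda,\qquad c_+\asymp\tau.$$

Also $\det Q\asymp\lambda^2/\tau^2$ and $\|Q\|\asymp\lambda/\tau^2$.

We examine the form $H_+$ on $V=(U\oplus\operatorname{span}(e))\cap v_+^\perp$. Let $\bar e=e+o(1)$ be the unit vector of $\operatorname{span}(v,e)$ orthogonal to $d_+$. By (4.5), $H_+[\bar e]\asymp\lambda$. For a unit vector $w\in W$, (4.4) gives $|v_+^Tw|\lesssim\tau^2/\lambda$. Therefore

$$H_+[w-(v_+^Tw)v_+]\lesssim\tau+\frac{\tau^4}{\lambda^2}\cdot\frac{\lambda}{\tau^2}\lesssim\tau.$$

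These projected vectors have norm $\sim1$ and span $V\cap\bar e^\perp$. Since $\lambda\gg\tau$, the form $H_+$ on $V$ has one eigenvalue $\Gamma'\asymp\lambda$, with unit eigenvector $e'=e+o(1)$. It is $O(\tau)$ on $U'=V\cap e'^\perp$, and $U'$ is at angle $o(1)$ from $W$.

Thus Lemma 4.2(d) applies to step 6, with $e'$, $\Gamma'$ and $U'$. The current gradient is $-cv+\gamma e'+g'$, where $0<\gamma\asymp1$, $g'\in U'$ and $\|g'\|\sim2$. Choose $\sigma\in(\rho,1]$ and

$$\mu=\bar c/\sigma\asymp\tau,\qquad a=(\omega-\gamma)/\sigma,$$

where $\omega=0$ for (A) and $\omega=-(\tau/\Gamma')^{1/2}$ for (B). This agrees with the definition of $\omega$ in Lemma 4.2(d). We have $\mu\ge t$, $-a\asymp1$ and $g_+=\omega e'+g'$.

The new matrix $Q$ has trace $\asymp\lambda/\tau^2$ and determinant $\asymp\lambda/\tau$. Its eigenvalues are therefore $\asymp\lambda/\tau^2$ and $\asymp\tau$. For $\omega=0$ this proves (A).

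For the other choice, (4.4) gives $h_+\asymp\tau$, $\|d_+\|\asymp(\lambda/\tau)^{1/2}$ and $v_+=v+o(1)$. The stated slope follows. On $U\oplus\operatorname{span}(e)$, write $H_+=uu^T+R$ with $\|u\|^2\asymp\lambda/\tau^2$, $R\succeq0$ and $\|R\|\lesssim\tau$. The size of $d_+$ forces $|u^Tg_+|\gtrsim\sqrt\tau$, so Lemma 4.2(a) completes (B). □

The next lemma restores the identity matrix exactly, which lets us repeat the cycle without accumulating errors.

**Lemma 5.2.** *Let the state be frozen in $U$, and let $H=I$ on $U^\perp$. Let $u_1=v,u_2,\dots,u_p$ be an orthonormal basis of $U$, with $p\ge2$. There are $3p-2$ unit steps, satisfying (4.1) and of length $O(1)$, after which $H=I$ and $g=-2u_p+O(\tau)$. For $i<p$, the $i$th group of three steps has direction $u_i+O(\tau)$. The last step has direction $u_p+O(\tau)$.*

**Proof.** Consider a frozen state with $\dim U\ge2$, direction $b$ and slope $c^*\asymp1$. We show that three steps remove one dimension from $U$, and that the next direction can be made $u+O(\tau)$ for any unit vector $u\in U\cap b^\perp$.

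First take $z=2s$. By Lemma 4.2(b), the next step is $(c^*/2)b+O(\tau)$. The resulting matrix $B'$ satisfies $B'b=2b$, and its eigenvalues on $U\cap b^\perp$ are $\asymp1/\tau$.

In the second step, choose $w\in U\cap v^\perp$ with $w=-2B'u/\|B'u\|+O(\tau)$, and take

$$g_+=w-\big(c-(\mu-t)\sigma\big)v,\qquad 1/2\le\mu\le3/2.$$

Lemma 4.2(b) applies with $\xi\sim c^*(1-\mu/2)$. It gives $c_+/\|d_+\|=\mu+O(\tau)$. By continuity, we can choose $\mu$ so that $c_+/\|d_+\|+t_+=1$.

The third step is then a unit closing step that creates the eigenvalue $1$. The new state is frozen in a subspace $U''$ at angle $O(\tau)$ from $U\cap b^\perp$, and its gradient is $g''=w+O(\tau)$.

In the second and third steps, $h\asymp\mu\asymp1$. By (2.1), the final matrix is $B''=B'+O(1)$. If $u''$ is the projection of $u$ onto $U''$, it follows that

$$g''=-2B''u''/\|B'u\|+O(\tau),$$

with a remainder in $U''$. The next search direction is therefore $2u''/\|B'u\|+O(\tau^2)$, which normalizes to $u+O(\tau)$.

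Repeat this procedure $p-1$ times, with $u$ within $O(\tau)$ of $u_2,\dots,u_p$ in turn. When $U$ is a line, one step with $z=s$ gives $H=I$. □

**Theorem 5.3.** *Let $\delta_2=0$, and let $m\ge2$ be an integer with $n\ge2m+3$ and $M\ge14m+3$. There is an $L_0$, independent of $\varepsilon$ and $\Delta$, such that for all $L\ge L_0$ and $\Delta>0$,*

$$N(\varepsilon)=\Omega\big(\varepsilon^{-2-(3-2^{2-m})r}\big).$$

**Proof.** Put $\eta=\tau^{3/2-3^{-m}}$, $\ell_1=\tau^{1/2}$ and $\ell_{i+1}=(\eta\ell_i)^{1/2}$. Then $\ell_1\gg\dots\gg\ell_{m+1}\gg\eta\gg\tau^{3/2}$, and

$$\kappa:=\ell_{m+1}^2=\eta^2(\tau^{1/2}/\eta)^{2^{1-m}}\le\tau^{3-2^{2-m}}. \tag{5.1}$$

Fix orthonormal vectors $b_1,\dots,b_m$. A cycle starts with $H=I$ and $g=-2b_0+O(\tau)$, where $b_0$ is a unit vector orthogonal to all of them. The vector $b_0$ may change from cycle to cycle.

*Phase 1.* Starting from $U=\operatorname{span}(g)$, make $m+1$ freezing steps and a closing step with $\mu=1$. The first step is a unit step. The other freezing steps have lengths in the intervals $(3\rho(2/\rho)^i,\,3(2/\rho)^i]$, for $i=m,\dots,1$.

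By Lemma 4.3, all directions are $b_0+o(1)$, all slopes are $\sim2$, and the closing step has length $\sim2$. Each backtracked step is at least as long as the later steps of the phase together. The first step adds a gradient component of size $\sim2$ that is retained, so (4.1) holds. The final state is frozen in a subspace of dimension $m+1$, orthogonal to $b_0$ up to $o(1)$.

*Phase 2.* Apply Lemma 5.1 for $i=1,\dots,m$, with $\lambda_i=\tau^{2/3^i}$. Choose outcome (A) for $i<m$ and outcome (B) for $i=m$.

The first round uses an eigenvector with eigenvalue $\lambda_1^3/\tau^2=1$. Since $\lambda_i=\lambda_{i+1}^3$, outcome (A) supplies the large eigenvalue needed in the next round. Its other eigenvector, with eigenvalue $\asymp\tau$, is set aside. Round $i$ starts with $\dim U=m+2-i\ge2$. The phase ends with a state aligned in a three-dimensional subspace, with slope $\asymp\eta$.

The directions of the $m$ rounds, together with $b_0$, are orthonormal up to $o(1)$. The cycle starts with $H=I$, so we may transform it by any orthogonal map fixing the initial gradient. We use this to make the direction of round $i$ equal to $b_i+o(1)$.

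*Phase 3.* Make $m$ freezing steps, the $i$th with length in $(\rho\ell_i,\ell_i]$, and then a closing step with $\mu=1$. In the first $m-1$ steps, take $\hat t=t$. Since $t\sigma\lesssim\tau^{3/2}\ll\eta$, all $m$ freezing steps have slope $\asymp\eta$.

In the $m$th step, take $\hat t=\ell_{m+1}/\sigma$, which satisfies $\tau\ll\hat t\ll1$. Then $\bar c\sim\ell_{m+1}$, so the closing step has length and slope $\sim\ell_{m+1}$. All directions in this phase are $b_m+o(1)$, and the gradient changes by $o(1)$.

The first three phases use $1+(m+1)+1+m\le n$ dimensions. Hence the required eigenvectors with eigenvalue $1$ exist.

*Phase 4.* Add to $U$ the $m-1$ eigenvectors that were set aside. The state is now frozen in a subspace of dimension $p=2m+1$, orthogonal to $b_m$ up to $o(1)$, and $H=I$ on its complement. As $p>m+1$, we can apply Lemma 5.2 with $u_p$ orthogonal to $b_1,\dots,b_m$. The next cycle starts with $b_0=u_p$.

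A cycle has $(m+2)+6m+(m+1)+(6m+1)=14m+4\le M+1$ steps. Its estimates depend on the starting state only through $\|g\|$, which stays near $2$. They are therefore uniform over all cycles.

*Function values.* Call $x_0$, and each iterate reached by the last freezing step of Phase 3, a *peak*. Let $P_k$ be the value at the latest peak with index at most $k$. For the last step of Phase 2 and the freezing steps of Phase 3, put

$$f_{k+1}=P_k-D_k.$$

For every other step, put $f_{k+1}=f_k-D_k$.

All steps have $D_k\lesssim1$, so $0\le P_k-f_k\lesssim1$. Successive peak values decrease by $\asymp\eta\ell_m=\kappa$. The latest peak always lies in the memory window, and hence $P_k\le F_k\le P_k+O(\kappa)$. In particular, $f_{k+1}\le F_k-D_k$, so (1.2) holds.

Every backtracked step satisfies

$$F_k-f_k+D_k\lesssim\sigma_k^2. \tag{5.2}$$

Outside Phase 3 this holds because $\sigma_k\asymp1$. At the $i$th freezing step of Phase 3, we have $P_k-f_k=D_{k-1}\asymp\ell_i^2$ and $D_k\asymp\ell_{i+1}^2$. At its closing step, $P_k=f_k$ and $D_k\asymp\sigma_k^2\asymp\kappa$. The rule $f_{k+1}=P_k-D_k$ is used only for backtracked steps, so (5.2) also gives the first condition in (4.2).

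*Separation of the iterates.* Call step 4 of each round *long*. Long steps have length $\asymp\tau^{-1/2}$, and their directions run cyclically through $b_1,\dots,b_m$, up to $o(1)$. All other steps have length $O(1)$. For a sequence of consecutive steps containing a long step, projection onto $b_1+\dots+b_m$ proves the second condition in (4.2).

Between two long steps, group the consecutive steps having the same direction up to $o(1)$ into *legs*. Their directions are

$$b_i,\ b_{i+1}\quad(i<m),\qquad\text{or}\qquad b_m,\ u_1,\dots,u_p,\ b_1. \tag{5.3}$$

The leg along $u_p$ includes Phase 1 of the next cycle and has length $\asymp1$. Before the first long step, the directions are $b_0,b_1$.

Within each list the directions are orthogonal up to $o(1)$, except possibly for $b_1$ and $u_i$ with $i<p$. A sequence of steps meeting two such legs contains the entire leg along $u_p$, so its displacement along $u_p$ is comparable to its total length. For all remaining sequences, orthogonality gives the second condition in (4.2).

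*Rejection of the trial points.* Let $x=x_k+\ell v_k$ be a trial point, so that $\ell\ge\sigma_k/\rho$. We show that $\|x-x_j\|\gtrsim\ell$ for every iterate $x_j$.

Suppose no long step lies between $x_k$ and $x_j$. The leg of the backtracked step $k$ is orthogonal, up to $o(1)$, to all other legs in its list. The later steps of this leg have total length at most $\sigma_k$. Therefore

$$v_k^T(x_j-x_k)\le\sigma_k+o(\|x_j-x_k\|).$$

If $\|x_j-x_k\|\le2\ell$, this gives $v_k^T(x-x_j)\ge(1-\rho-o(1))\ell$. Otherwise $\|x-x_j\|\ge\ell$.

Suppose a long step lies between them. Then

$$x_j-x_k=\operatorname{sign}(j-k)\sum_{i=1}^m\beta_ib_i+o(\|x_j-x_k\|),$$

where $\beta_i\ge0$ is the total length of the intervening long steps along $b_i$. We claim that the angle between this vector and $v_k$ is bounded away from zero. This is clear if step $k$ belongs to Phase 1, or if $j<k$. Otherwise $v_k=b_i+o(1)$ for some $i\ge1$, and the next long step is along $b_{i+1}\ne b_i$, with indices taken cyclically. Thus $\beta_{i+1}\gtrsim\beta_i$, which proves the claim. Again $\|x-x_j\|\gtrsim\ell$.

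Lemma 4.1 now turns any number $Z$ of cycles into an actual run. The function is coercive, and the Lipschitz constant $L_0$ of its gradient is independent of $Z$ and $\tau$. All gradients of the run have norm greater than $1$, and $f_0-\min f\lesssim1+Z\kappa$. We may therefore take $Z$ to be a small constant multiple of $\Delta\varepsilon^{-2}/\kappa$. The theorem follows from (5.1) and Proposition 2.1. □

## 6. Lower bound with the quadratic term

We now show that Theorem 3.3 is sharp for the method of [16]. In the example, the iterates follow an almost straight path, and the length and slope of the steps settle at order $\tau$.

**Theorem 6.1.** *Let $\delta_2>0$, $n\ge2$ and $M\ge0$. There is an $L_0$, independent of $\varepsilon$ and $\Delta$, such that $N(\varepsilon)=\Theta(\varepsilon^{-2-2r})$ for all $L\ge L_0$ and $\Delta>0$.*

**Proof.** We construct a formal run of $K\lesssim\Delta\varepsilon^{-2}\tau^{-2}$ steps in a plane.

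*The run.* Let $\|g_0\|=2$. Step $0$ is a unit freezing step. Step $1$ has length in $(\rho,1]$ and $y=(c-\tau^{1/3})v$. Steps $2,\dots,M+1$ are unit steps with $y=cv/2$. Lemma 4.2(b) applies to steps $1,\dots,M+1$, each with $\mu\asymp1$. At $k_0=M+2$ the state is therefore aligned, with

$$c\asymp\|d\|\asymp\tau^{1/3},\qquad \|g\|\sim2,\qquad v=v_0+o(1).$$

For $k\ge k_0$, let $e$ be the unit normal to $v$ in the plane with $\gamma=g^Te>0$, and put $\Gamma=H[e]$. Take the largest available length $\sigma\le c$ and

$$y=\sigma\big((c-\tau)v+ae\big),\qquad a=\pm a_0.$$

The minus sign is used when $\|g\|>2$. Here $a_0$ is a large constant. Until it is fixed, implied constants are independent of $a_0$, and $\tau$ is small in terms of $a_0$.

We prove by induction that

$$\tau/2\le c\le c_{k_0},\qquad \sigma\asymp c,\qquad \Gamma\le a_0^{-3/2}c^2,\qquad \|g\|\sim2. \tag{6.1}$$

This holds at $k_0$, where $\Gamma\lesssim\tau$. Under (6.1),

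$$\mu=t+\max\{0,c-\tau\}\asymp c,\qquad Y:=\frac{\bar c-\mu\sigma}{\mu}=\frac{c-\sigma(c-\tau)}{\mu}\asymp1.$$

Put $\beta=\Gamma/\mu=o(1)$ and $\gamma'=\gamma+a\sigma\sim2$, so that $\omega=\gamma'+aY$. Formulas (4.3)–(4.5) give the exact relations

$$d_+=(Y+\beta\omega a)v-\Gamma\omega e,\qquad h_+=\mu(Y^2+\beta\omega^2),\qquad \Gamma_+=\beta h_+/\|d_+\|^2.$$

Expanding to first order in $\beta$, we obtain for large $a_0$

$$\frac1{\Gamma_+}-\frac1\Gamma=\frac{a_0^2-\gamma'^2/Y^2+o(1)}{\mu}\gtrsim\frac{a_0^2}{c}, \tag{6.2}$$

$$c_+=\mu Y+\Gamma\Big(\frac{\omega\gamma'}{Y}+o(1)\Big)=c-\sigma(c-\tau)+O(a_0^{-1/2}c^2), \tag{6.3}$$

$$\|v_+-v\|\lesssim a_0\Gamma\le c^2. \tag{6.4}$$

By (6.3), $|c_+-c|\lesssim c^2$. For large $a_0$, we also have $c-c_+\gtrsim c^2$ when $c\ge2\tau$, and $c_+\ge c$ when $c\le3\tau/4$. This preserves the bounds on $c$.

Since $c_+^{-2}-c^{-2}\lesssim1/c$, (6.2) preserves the bound on $\Gamma$. We have $\|d_+\|\asymp1$, so $\rho c_+<\sigma_+\le c_+$. Finally, $\|g_+\|^2-\|g\|^2$ has the sign of $a$, so

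$$\big|\|g_+\|-2\big|\le\max\big\{\big|\|g\|-2\big|,\ \|y\|\big\}.$$

This proves (6.1), and we fix $a_0$.

The slope decreases by $\gtrsim c^2$ per step until it falls below $2\tau$, and it then stays below $3\tau$. Consequently,

$$\sum_{k<K}\sigma_k^2\lesssim1+K\tau^2,\qquad c_i\asymp\sigma_i\lesssim\sigma_k\quad(i\ge k). \tag{6.5}$$

By (6.2), $\Gamma_k\lesssim\tau^{1/3}/(k-k_0+1)$. The total change of direction after $k_0$ is thus $O(\tau^{1/3}\log K)=o(1)$. So $v_k=v_0+o(1)$ for all $k$, and the second condition in (4.2) holds.

*Function values.* Put

$$f_{k+1}=F_k-\delta_1D_k-\delta_2\sigma_k^2,$$

except that $f_k$ replaces $F_k$ for $2\le k\le M+1$. Then (1.2) holds.

For $k=0,1$ and $k\ge k_0$, we have $F_k-f_k\lesssim\sigma_k^2$. Indeed, $\sigma_0\asymp\sigma_1\asymp1$, the window at $k_0$ contains only $f_2,\dots,f_{k_0}$, and for $k>k_0$,

$$F_k-f_k\le F_{k-1}-f_k\lesssim\sigma_{k-1}^2\asymp\sigma_k^2.$$

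Hence Lemma 4.1 applies. We use it with a small constant $\chi$, chosen below.

*Rejection of the trial points.* Let $x=x_k+\ell v_k$ be a trial point, so that $k=1$ or $k\ge k_0$. Let $x_j$ be an iterate nearest to $x$. By Lemma 4.1(b), we may assume $\|x-x_j\|<\chi\ell$. Then $j>k$ and

$$S:=\sum_{i=k}^{j-1}\sigma_i=(1+O(\chi))\ell.$$

All sums below run over the same range. For $k\le i\le j$, we have

$$c_i\le c_k+o(\ell),\qquad \|v_i-v_j\|=o(\ell). \tag{6.6}$$

If $k\ge k_0$, this follows from (6.3), (6.4) and $\sum c_i^2=o(S)$. If $k=1$, it follows from $c_i\le c_1$, $\ell>1$ and $v_i=v_0+o(1)$.

Since $x-x_j=\ell v_k-\sum\sigma_iv_i$, the component of $x-x_j$ normal to $v_j$ is $o(\ell^2)$. Also $c_j\lesssim c_k\lesssim\ell$. Therefore

$$|g_j^T(x-x_j)|\lesssim\chi\ell^2,\qquad \sum D_i\le c_k\ell+O(\chi\ell^2).$$

For small $\chi$, the inequality $\sigma_k\le\rho\ell$ gives $S-\sigma_k\gtrsim S$. By (6.5),

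$$S^2-\sum\sigma_i^2\ge2\sigma_k(S-\sigma_k)\gtrsim\sigma_kS\gtrsim\sum\sigma_i^2.$$

Thus $\sum\sigma_i^2\le(1-\chi_0)S^2$, where $\chi_0>0$ is independent of $\chi$. Lemma 4.1(a) now gives

$$\begin{aligned}f(x)&\ge F_k-\delta_1\sum D_i-\delta_2\sum\sigma_i^2+g_j^T(x-x_j)\\&\ge F_k-\delta_1c_k\ell-\delta_2\ell^2+\big(\delta_2\chi_0-O(\chi)\big)\ell^2.\end{aligned}$$

For small $\chi$ the last term is positive, so $x$ is rejected.

The formal run is therefore an actual run, and all its gradients have norm greater than $1$. By (6.5) and Lemma 4.1(a), $f_0-\min f\lesssim1+K\tau^2$. Taking $K$ to be a small constant multiple of $\Delta\varepsilon^{-2}\tau^{-2}$ proves the lower bound. The upper bound is Theorem 3.3. □

## 7. Conclusions

In each fixed dimension $n\ge2$, and for a sufficiently large Lipschitz constant, the method of Zhou and Zhang has worst-case complexity $\Theta(\varepsilon^{-2-2r})$ for every fixed memory. Without the quadratic term, the supremum of the exponents over all dimensions, memories and Lipschitz constants is exactly $2+3r$. This value is never attained, and it is approached exponentially fast in $\min\{n,M\}$. Our bounds do not determine the exact exponent for an individual pair $(n,M)$ when $\delta_2=0$.
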